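# A short proof of the discrete-time synthesis theorem for integral quadratic constraints with terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwenkel, Köhler, Müller, Scherer and Allgöwer showed how to pass between robust analysis inequalities and convex synthesis inequalities for the $\mathcal H_\infty$-norm, the energy-to-peak gain and the peak-to-peak gain of uncertain discrete-time systems. Their theorem concerns a fixed integral quadratic constraint (IQC) whose multiplier has a positive definite upper left block with a negative definite Schur complement. We give a short proof of this theorem and of the factorization results on which it rests. Beyond elementary linear systems theory, the proof uses only ordinary spectral factorization. The direction from analysis to synthesis requires a nominally stabilizing controller and, in general, an arbitrarily small perturbation of the warm start. The original statement omits these two provisos, and we show by examples that neither can be dropped.

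**Keywords:** robust control, integral quadratic constraints, dissipativity, spectral factorization

## 1 Introduction

Robust controllers for uncertainties described by IQCs [2] are usually designed by alternating between a search for the multiplier and a search for the controller. Schwenkel et al. [1] developed such a scheme in discrete time. Its justification is their synthesis theorem [1, Theorem 7], which converts solutions of the analysis linear matrix inequalities (LMIs) into solutions of convex synthesis LMIs, and back. Its proof occupies Theorems 4–7 and three appendix lemmas of [1]. This article proves the whole chain without using any of those results.

*Contribution.* We absorb the terminal cost into the supply rate. All analysis conditions then take one form, with a positive definite storage function and a supply rate that does not depend on how the multiplier is factored. The proof has four short steps.

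1. The triangular factor is written down from two ordinary spectral factors and a scalar all-pass function. This replaces the unmixed Riccati solution, the descriptor pencil and the count of zero eigenvalues in [1].
2. Switching off the filter input yields the state map, the certificate and the new terminal cost together. This replaces a comparison of Laurent coefficients.
3. One identity transfers storage functions between the two filters, in both directions. This replaces three successive transformations of block LMIs.
4. One substitution shows that the synthesis LMIs are the analysis inequalities tightened by squares that vanish at the warm start.

We obtain the LMIs and reconstruction formulas of [1], for the same multiplier class (Assumption 1) and for every triangular factorization, including the one built there. For the warm start we assume that the controller is nominally stabilizing, and we perturb one block of the Lyapunov matrix to make it invertible. The proof in [1] also relies on nominal stability and on this invertibility.

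*Related work on IQC analysis.* Terminal costs, certificates of factorizations and the positive definite matrix $P-\underline X$ used below come from Scherer and Veenman [3]. Triangular factors go back to Goh [4]. The all-pass device in step 1 is not new. Carrasco and Seiler [5, Section 5] use it for positive-negative multipliers in continuous time, and [1] inserts a pure delay for a similar purpose. Step 2 is an instance of Willems' construction of storage functions for lossless systems [6]. Splitting an infinite-horizon IQC at a finite time is also the method of Seiler [7].

*Related work on IQC synthesis.* Continuous-time predecessors of [1] include [8, 9]. For discrete-time estimator design, a factorization can be avoided [10]. The change of variables in step 4 is that of [11, 12]. The convex relaxation of the terminal cost and the Lyapunov argument for positivity of $\hat P$ are taken from [1]. We know of no proof of the synthesis theorem other than the original one.

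*Outline.* Sections 2 and 3 introduce the setting and the analysis inequalities. Section 4 contains the four steps. Section 5 draws the consequence for the design algorithm, and Section 6 shows that the two provisos are needed.

*Notation.* For symmetric $S$ we write $S[v]\triangleq v^\top Sv$ and $\underline S\triangleq\operatorname{diag}(S,0)$, with a zero block of suitable size. Tuples of vectors are stacked columns, $|\cdot|$ is the Euclidean norm, and $v^+$ is the successor of a state $v$. The symbols $\prec$ and $\succ$ denote definiteness of matrices and of quadratic forms, and $\star$ is a block determined by symmetry. A matrix is Schur if its eigenvalues lie in the open unit disc. The proper real-rational matrices with all poles in that disc form $\mathcal{RH}_\infty$, and $H^*(\lambda)\triangleq H(1/\lambda)^\top$.

## 2 Setup and Preliminaries

### 2.1 Plant, controller, and loop transformation

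Fix $\rho\in(0,1]$. The plant and the controller $K=(A_K,B_K,C_K,D_K)$ are

$$
\begin{pmatrix}\rho x^+\\ q\\ z\\ y\end{pmatrix}=
\begin{pmatrix}A_G&B_G^p&B_G^w&B_G^u\\ C_G^q&D_G^{qp}&D_G^{qw}&D_G^{qu}\\ C_G^z&D_G^{zp}&D_G^{zw}&D_G^{zu}\\ C_G^y&D_G^{yp}&D_G^{yw}&0\end{pmatrix}
\begin{pmatrix}x\\ p\\ w\\ u\end{pmatrix},\qquad
\begin{pmatrix}\kappa^+\\ u\end{pmatrix}=
\underbrace{\begin{pmatrix}\rho^{-1}A_K&\rho^{-1}B_K\\ C_K&D_K\end{pmatrix}}_{K_\rho}
\begin{pmatrix}\kappa\\ y\end{pmatrix}. \tag{1}
$$

The value $\rho=1$ gives the physical loop. Other values describe the same loop after every signal has been multiplied by $\rho^{-k}$ at time $k$ [13]. In these weighted signals the uncertainty is a causal map $p=\Delta_\rho(q)$, and the loop is assumed to be well-posed.

Let $A_{\rm cl}$ be the matrix that advances $(x,\kappa)$ when $p=0$ and $w=0$. We call $K$ *nominally stabilizing* if $A_{\rm cl}$ is Schur.

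### 2.2 Integral quadratic constraints

Let $M$ and $X$ be symmetric. Let $\Psi=\begin{pmatrix}\Psi_1&\Psi_2\end{pmatrix}\in\mathcal{RH}_\infty$, partitioned according to $(q,p)$, have the minimal realization

$$
\psi^+=A_\Psi\psi+B_\Psi(q,p),\qquad s=C_\Psi\psi+D_\Psi(q,p). \tag{2}
$$

An uncertainty satisfies the *IQC with terminal cost* $X$ if $\sum_{k<t}M[s_k]+X[\psi_t]\ge0$ for all $t$ whenever its input-output pair $(q,p)$ drives (2) from $\psi_0=0$. In terms of the supply rate

$$
r(\psi,q,p)\triangleq M[s]+X[\psi^+]-X[\psi], \tag{3}
$$

the condition reads $\sum_{k<t}r_k\ge0$.

## 3 Robustness analysis

Let $\chi\triangleq(\psi,x,\kappa)$, and fix $\sigma\in(0,1)$, $\alpha,\gamma>0$ and $\beta,\mu\ge0$. The *analysis inequalities* for $K$ and a symmetric matrix $P$ are

$$P[\chi]-X[\psi]\succ0, \tag{4a}$$

$$P[\chi^+]-P[\chi]+M[s]+\tfrac1\gamma|z|^2-\gamma|w|^2\prec0, \tag{4b}$$

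$$P[\chi^+]-P[\chi]+M[s]-\mu|w|^2\prec0, \tag{4c}$$

$$(1-\sigma)X[\psi]+\sigma X[\psi^+]-P[\chi]+\sigma M[s]+\tfrac\alpha\gamma|z|^2-\alpha(\gamma-\beta)|w|^2\prec0. \tag{4d}$$

The first is a form in $\chi$. The others are forms in $(\chi,p,w)$ through (1) and (2). The *$\mathcal H_\infty$ family* consists of (a) and (b), and the *peak family* of (a), (c) and (d). These are the two sets of analysis LMIs in [1, Theorem 7].

Put $Q\triangleq P-\underline X$. Then (4a) says $Q\succ0$, and each of the other inequalities reads

$$
f_Q(\chi,p,w)\triangleq aQ[\chi^+]-Q[\chi]+b\,r+c|z|^2-d|w|^2\prec0. \tag{5}
$$

The coefficients $(a,b,c,d)$ are $(1,1,1/\gamma,\gamma)$ for (4b), $(1,1,0,\mu)$ for (4c), and $(0,\sigma,\alpha/\gamma,\alpha(\gamma-\beta))$ for (4d).

The next proposition recalls from [1] what these inequalities guarantee. The energy norm of a signal is $(\sum_k|w_k|^2)^{1/2}$, and its peak norm is $\sup_k|w_k|$.

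**Proposition 1 (Stability and performance).** *Let $\Delta_\rho$ satisfy the IQC, and let $(P,K)$ solve either family. Then there is $c_0$ such that all trajectories satisfy*

$$\sum_k|(x_k,\kappa_k)|^2\le c_0\Big(|(x_0,\kappa_0)|^2+\sum_k|w_k|^2\Big).$$

*For zero initial state, $\gamma$ bounds the following gain from $w$ to $z$:*

- *for the $\mathcal H_\infty$ family, the energy gain in the weighted signals;*
- *for the peak family with $\rho=\alpha=1$, $\beta=0$ and $\mu=\gamma$, the energy-to-peak gain;*
- *for the peak family with $\rho<1$, $\alpha=\rho^2/(1-\rho^2)$ and $\beta=\mu\le\gamma$, the peak-to-peak gain of the physical loop.*

*Proof.* Summing the strict inequality (5) with $a=b=1$ gives, for some $\delta>0$,

$$Q[\chi_t]+\sum_{k<t}\big(r_k+\delta|\chi_k|^2+c|z_k|^2-d|w_k|^2\big)\le Q[\chi_0].$$

Since $Q\succ0$ and $\sum_{k<t}r_k\ge0$, the first two claims follow. For the peak family, add (4d) at time $t$. The sum $\sum_{k<t}r_k+\sigma r_t$ is a convex combination of two nonnegative partial sums. Hence

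$$\tfrac\alpha\gamma|z_t|^2\le\alpha(\gamma-\beta)|w_t|^2+\mu\sum_{k<t}|w_k|^2.$$

This gives the energy-to-peak bound directly. It gives the peak-to-peak bound after we remove the weights and use $\sum_{k<t}\rho^{-2k}\le\alpha\rho^{-2t}$. ∎

In particular, if the zero operator satisfies the IQC, every controller that solves either family is nominally stabilizing.

## 4 Synthesis

Subsection 4.1 replaces $\Psi$ by a square triangular filter without changing the analysis problem. Subsection 4.2 uses this filter to make the search for the controller convex.

### 4.1 On the triangular factorization of the multiplier

Write $\Pi\triangleq\Psi^*M\Psi$, with blocks $\Pi_{ij}\triangleq\Psi_i^*M\Psi_j$.

**Assumption 1 (Multiplier class).** On the unit circle,

$$\Pi_{11}\succ0,\qquad \Pi_{21}\Pi_{11}^{-1}\Pi_{12}-\Pi_{22}\succ0. \tag{6}$$

**Definition 1 (Triangular factorization).** Consider a system $(\hat A,\hat B,\hat C,\hat D)$ with transfer function $\hat\Psi$, of the form

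$$
\begin{aligned}
\hat\psi_1^+&=\hat A_1\hat\psi_1+\hat B_1q,&\qquad \hat s_1&=\hat C_{11}\hat\psi_1+\hat C_{12}\hat\psi_2+\hat D_{11}q+\hat D_{12}p,\\
\hat\psi_2^+&=\hat A_2\hat\psi_2+\hat B_2p,&\qquad \hat s_2&=\hat C_{22}\hat\psi_2+\hat D_{22}p,
\end{aligned} \tag{7}
$$

where $\hat s_1$ and $\hat s_2$ have the dimensions of $q$ and $p$. Put $\hat M[\hat s]\triangleq|\hat s_1|^2-|\hat s_2|^2$. The system is a *triangular factorization* if

- (F1) $\hat\Psi^*\hat M\hat\Psi=\Pi$;
- (F2) $\hat A$ is Schur, $(\hat A,\hat B)$ is controllable, and $(\hat A,\hat B,\hat C_\Psi,D_\Psi)$ realizes $\Psi$ for some $\hat C_\Psi$;
- (F3) $\hat D_{22}$ is invertible and $A_\times\triangleq\hat A_2-\hat B_2\hat D_{22}^{-1}\hat C_{22}$ is Schur.

The filter constructed in [1, Theorem 4] has these properties, so everything below also applies to it.

**Theorem 1 (Factorization).** *Under Assumption 1, a triangular factorization exists.*

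*Proof.* Spectral factorization (Lemma A1) writes the two functions in (6) as $F_1^*F_1$ and $F_2^*F_2$, with $F_i,F_i^{-1}\in\mathcal{RH}_\infty$. The function $H\triangleq(F_1^*)^{-1}\Pi_{12}$ has no pole on the unit circle. Let $\lambda_1,\dots,\lambda_m$ be the zeros outside the disc of the least common denominator of its entries, repeated by multiplicity. Set

$$
\theta(\lambda)\triangleq\lambda^{-\ell}\prod_{j=1}^m\frac{\lambda-\lambda_j}{1-\bar\lambda_j\lambda},\qquad
\hat\Psi\triangleq\begin{pmatrix}\theta F_1&\theta H\\0&F_2\end{pmatrix}, \tag{8}
$$

with $\ell\ge0$ so large that $\theta H$ is proper. The nonreal $\lambda_j$ come in conjugate pairs, so $\theta$ has real coefficients. Thus $\theta,\hat\Psi\in\mathcal{RH}_\infty$ and $\theta^*\theta=1$. Now (F1) follows from $F_1^*F_1=\Pi_{11}$, $F_1^*H=\Pi_{12}$ and $H^*H-F_2^*F_2=\Pi_{22}$.

Take minimal realizations of the two stable maps

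$$q\mapsto(\theta F_1q,\ \Psi_1q),\qquad p\mapsto(\theta Hp,\ F_2p,\ \Psi_2p).$$

They have separate inputs, so together they give (7) and (F2). Finally, $\hat D_{22}=F_2(\infty)$ is invertible, and

$$\det(\lambda I-A_\times)=\det(\lambda I-\hat A_2)\,\det F_2(\lambda)/\det\hat D_{22}\ne0\qquad\text{for }|\lambda|\ge1.$$

This is (F3). ∎

From now on, fix any triangular factorization. Define

$$Z\triangleq\sum_{j\ge0}(\hat A^j)^\top\big(\hat C^\top\hat M\hat C-\hat C_\Psi^\top M\hat C_\Psi\big)\hat A^j.$$

**Theorem 2 (Certificate and terminal cost).** *There is a matrix $V$ of full row rank with $V\hat A=A_\Psi V$, $V\hat B=B_\Psi$ and $\hat C_\Psi=C_\Psi V$. For all $(\hat\psi,q,p)$, with $\psi=V\hat\psi$,*

$$M[s]=\hat M[\hat s]+Z[\hat\psi^+]-Z[\hat\psi]. \tag{9}$$

*Consequently, for $\hat X\triangleq V^\top XV+Z$,*

$$\hat M[\hat s]+\hat X[\hat\psi^+]-\hat X[\hat\psi]=r(V\hat\psi,q,p), \tag{10}$$

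*and the two filters, with terminal costs $X$ and $\hat X$, define the same IQC.*

*Proof.* Start both filters at rest and feed them the same input, which vanishes from time $t$ on. Then

$$C_\Psi A_\Psi^j\psi_t=s_{t+j}=\hat C_\Psi\hat A^j\hat\psi_t\qquad(j\ge0).$$

A left inverse of the observability matrix of (2) gives $\psi_t=V\hat\psi_t$, with $V$ independent of $t$ and of the input.

By (F1) and Parseval's identity, $\sum_{k\ge0}(M[s_k]-\hat M[\hat s_k])=0$. By the definition of $Z$, the terms with $k\ge t$ sum to $-Z[\hat\psi_t]$. Hence

$$\psi_t=V\hat\psi_t,\qquad \sum_{k<t}\big(M[s_k]-\hat M[\hat s_k]\big)=Z[\hat\psi_t].$$

These identities involve only inputs before time $t$, so they hold for every input and every $t$. By controllability, $(\hat\psi_t,q_t,p_t)$ can take any value. The case $j=0$ above therefore gives $\hat C_\Psi=C_\Psi V$. Comparing times $t$ and $t+1$ gives the other two relations for $V$, and (9). Since $\psi_t$ can also take any value, $V$ has full row rank. Adding $X[\psi^+]-X[\psi]$ to (9) yields (10). ∎

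Let $\hat\chi\triangleq(\hat\psi,x,\kappa)$ and $T\triangleq\operatorname{diag}(V,I,I)$. The *hatted inequalities* are (4a)–(4d) with hats on $\chi,\psi,s,M,X$ and $P$. Let $W$ be any symmetric matrix with $0\le W[\hat Ae]<W[e]$ for all nonzero $e\in\ker V$. One choice is $W=\sum_{j\ge0}(\hat A^j)^\top\hat A^j$.

**Theorem 3 (Transfer of storage functions).** *Fix a controller and either family.*

*(i) If $\hat P$ solves the hatted inequalities, then the original ones are solved by*

$$P\triangleq\underline X+\big(T(\hat P-\underline{\hat X})^{-1}T^\top\big)^{-1}. \tag{11}$$

*(ii) If $P$ solves the original inequalities, then for all small $\varepsilon>0$ the hatted ones are solved by*

$$\hat P_\varepsilon\triangleq T^\top PT+\underline Z+\varepsilon\underline W. \tag{12}$$

*Proof.* Put $Q=P-\underline X$, $\hat Q=\hat P-\underline{\hat X}$ and $R\triangleq\hat Q-T^\top QT$. Let $\hat f_{\hat Q}$ be the hatted version of (5). By Theorem 2, $\chi=T\hat\chi$ implies that $\chi^+=T\hat\chi^+$ and that the two supply rates agree. Therefore

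$$\hat f_{\hat Q}(\hat\chi,p,w)=f_Q(T\hat\chi,p,w)+aR[\hat\chi^+]-R[\hat\chi],\qquad a\in\{0,1\}. \tag{13}$$

(i) Formula (11) says that $Q[\chi]=\min\{\hat Q[\hat\chi]:T\hat\chi=\chi\}$, and $Q\succ0$. Thus $R\succeq0$, and every $\chi$ has a preimage $\hat\chi$ with $R[\hat\chi]=0$. At this preimage, (13) gives $f_Q\le\hat f_{\hat Q}<0$ whenever $(\chi,p,w)\ne0$.

(ii) Here $R=\varepsilon\underline W$. The form $f_Q(T\hat\chi,p,w)$ is nonpositive. It vanishes only if $p=0$, $w=0$ and $\hat\chi=(e,0,0)$ with $e\in\ker V$. At such a point the remaining terms of (13) equal $\varepsilon(aW[\hat Ae]-W[e])$, which is negative for $e\ne0$. Lemma A2 gives $\hat f_{\hat Q}\prec0$ for small $\varepsilon$. In the same way it gives $\hat Q=T^\top QT+\varepsilon\underline W\succ0$. ∎

Formula (11) is a coordinate-free form of the Schur complement by which [1] recovers $P$. The lift used there is (12) with a particular $W$.

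### 4.2 Convexifying change of variables

Use (7) to substitute $p=\hat D_{22}^{-1}(\hat s_2-\hat C_{22}\hat\psi_2)$ in the plant and the triangular filter. With the state $\xi\triangleq(\hat\psi,x)\in\mathbb R^n$ and the input $\omega\triangleq(\hat s_2,w)$, this defines the generalized plant

$$
\xi^+=A\xi+B\omega+B_uu,\qquad(\hat s_1,z)=C\xi+D\omega+D_uu,\qquad y=C_y\xi+D_y\omega. \tag{14}
$$

As in [1], controllers now have order $n$. Besides $\gamma$ and $\mu$, the decision variables are $\mathbf v=(\mathcal P_{11},\mathcal P_{22},\mathcal K,\mathcal L,\mathcal M,\mathcal N)$, with $\mathcal P_{11}$ and $\mathcal P_{22}$ symmetric of size $n$. They enter affinely in

$$
\mathcal P\triangleq\begin{pmatrix}\mathcal P_{11}&I\\ I&\mathcal P_{22}\end{pmatrix},\qquad
\begin{aligned}
\mathcal F&\triangleq\begin{pmatrix}A\mathcal P_{11}+B_u\mathcal M&A+B_u\mathcal NC_y&B+B_u\mathcal ND_y\\ \mathcal K&\mathcal P_{22}A+\mathcal LC_y&\mathcal P_{22}B+\mathcal LD_y\end{pmatrix},\\[2pt]
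\begin{pmatrix}\mathcal H_s\\ \mathcal H_z\end{pmatrix}&\triangleq\begin{pmatrix}C\mathcal P_{11}+D_u\mathcal M&C+D_u\mathcal NC_y&D+D_u\mathcal ND_y\end{pmatrix},
\end{aligned} \tag{15}
$$

where the last matrix is partitioned according to $(\hat s_1,z)$.

Let $\mathcal E$ and $\mathcal E_+$ consist of the first $\dim\hat\psi$ rows of $\mathcal P$ and of $\mathcal F$. Let $\mathcal E^\circ$ and $\mathcal E_+^\circ$ be their values at a *reference point* $\mathbf v^\circ$. Fix a decomposition $\hat X=L_1^\top L_1-L_2^\top L_2$, and define

$$\Gamma\triangleq(L_2\mathcal E^\circ)^\top L_2\mathcal E^\circ-(L_2\mathcal E^\circ)^\top L_2\mathcal E-(L_2\mathcal E)^\top L_2\mathcal E^\circ.$$

Define $\Gamma_+$ in the same way from $\mathcal E_+$ and $\mathcal E_+^\circ$. Both are affine in $\mathbf v$. Expanding a square gives

$$|L_1\mathcal E\eta|^2+\Gamma[\eta]=\hat X[\mathcal E\eta]+|L_2(\mathcal E-\mathcal E^\circ)\eta|^2 \tag{16}$$

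for every $\eta$, and likewise for $\mathcal E_+$ and $\Gamma_+$. The *synthesis LMIs* of [1] are

$$\begin{pmatrix}\mathcal P-\Gamma&\star\\ L_1\mathcal E&I\end{pmatrix}\succ0, \tag{17a}$$

$$\begin{pmatrix}-\operatorname{diag}(\mathcal P,I,\gamma I)&\star&\star&\star\\ \mathcal F&-\mathcal P&0&0\\ \mathcal H_s&0&-I&0\\ \mathcal H_z&0&0&-\gamma I\end{pmatrix}\prec0, \tag{17b}$$

$$\begin{pmatrix}-\operatorname{diag}(\mathcal P,I,\mu I)&\star&\star\\ \mathcal F&-\mathcal P&0\\ \mathcal H_s&0&-I\end{pmatrix}\prec0, \tag{17c}$$

$$
\begin{pmatrix}
\sigma\Gamma_+-\operatorname{diag}\big(\mathcal P-(1-\sigma)\Gamma,\ \sigma I,\ \alpha(\gamma-\beta)I\big)&\star&\star&\star&\star\\
\begin{pmatrix}L_1\mathcal E&0&0\end{pmatrix}&-\frac1{1-\sigma}I&0&0&0\\
L_1\mathcal E_+&0&-\frac1\sigma I&0&0\\
\mathcal H_s&0&0&-\frac1\sigma I&0\\
\mathcal H_z&0&0&0&-\frac\gamma\alpha I
\end{pmatrix}\prec0. \tag{17d}
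$$

They are grouped into the same two families as (4a)–(4d). The pair $(\hat P,K)$ and the variables $\mathbf v$ are related, through invertible $n\times n$ matrices $\mathcal U$ and $\mathcal V$, by

$$
\mathcal U\mathcal V^\top=I-\mathcal P_{22}\mathcal P_{11},\qquad
\mathcal Y^\top\hat P=\begin{pmatrix}I&0\\ \mathcal P_{22}&\mathcal U\end{pmatrix},\qquad
\mathcal Y\triangleq\begin{pmatrix}\mathcal P_{11}&I\\ \mathcal V^\top&0\end{pmatrix}, \tag{18}
$$

$$
\begin{pmatrix}\mathcal K&\mathcal L\\ \mathcal M&\mathcal N\end{pmatrix}=
\begin{pmatrix}\mathcal U&\mathcal P_{22}B_u\\0&I\end{pmatrix}K_\rho
\begin{pmatrix}\mathcal V^\top&0\\ C_y\mathcal P_{11}&I\end{pmatrix}+
\begin{pmatrix}\mathcal P_{22}A\mathcal P_{11}&0\\0&0\end{pmatrix}. \tag{19}
$$

**Theorem 4 (Synthesis).** *Let Assumption 1 hold. Fix any triangular factorization and either family. The scalars $\sigma,\alpha,\beta,\gamma,\mu$ are the same in the analysis and the synthesis inequalities.*

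*(i) Let $(P,K)$ solve the analysis inequalities, with $K$ nominally stabilizing and of order $n$. Take $\varepsilon$ as in Theorem 3(ii). Let $\hat P$ be any symmetric matrix sufficiently close to $\hat P_\varepsilon$ whose upper right $n\times n$ block is invertible. Such matrices exist, and $\hat P_\varepsilon$ itself qualifies if its block is invertible. Then $\hat P\succ0$. Let $\begin{pmatrix}\mathcal P_{22}&\mathcal U\end{pmatrix}$ and $\begin{pmatrix}\mathcal P_{11}&\mathcal V\end{pmatrix}$ be the first block rows of $\hat P$ and $\hat P^{-1}$, and complete $\mathbf v$ by (19). Then $\mathbf v$ solves the synthesis LMIs with reference point $\mathbf v^\circ=\mathbf v$.*

*(ii) Let $\mathbf v$ solve the synthesis LMIs with any reference point. Then $I-\mathcal P_{22}\mathcal P_{11}$ is invertible. For each factorization $\mathcal U\mathcal V^\top$ of this matrix into square factors, (18) and (19) determine $\hat P$ and $K$. With $P$ from (11), the pair $(P,K)$ solves the analysis inequalities. Moreover, $K$ is nominally stabilizing.*

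*Proof. Step 1: Positivity.* Suppose that $(\hat P,K)$ solves the hatted (4b) or (4c). For $\omega=0$ the closed loop is $\hat\chi^+=\Lambda\hat\chi$, and the inequality gives $\Lambda^\top\hat P\Lambda-\hat P\prec0$. By Lyapunov's theorem, $\hat P\succ0$ if and only if $\Lambda$ is Schur. In the state order $\hat\psi_1,(x,\kappa),\hat\psi_2$, the matrix $\Lambda$ is block triangular with diagonal blocks $\hat A_1,A_{\rm cl},A_\times$. Hence $\hat P\succ0$ if and only if $K$ is nominally stabilizing.

*Step 2: Substitution.* Suppose that (18) and (19) hold with $\hat P\succ0$. Then $\mathcal P=\mathcal Y^\top\hat P\mathcal Y\succ0$. Put $\hat\chi=\mathcal Y\eta$, that is,

$$\xi=\mathcal P_{11}\eta_1+\eta_2,\qquad \kappa=\mathcal V^\top\eta_1.$$

The map from $\zeta\triangleq(\eta,\omega)$ to $(\hat\chi,p,w)$ is a linear bijection, so it preserves definiteness. With $\tilde y\triangleq C_y\eta_2+D_y\omega$ we have $y=C_y\mathcal P_{11}\eta_1+\tilde y$. Applying (19) to $(\eta_1,\tilde y)$ therefore gives

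$$\mathcal K\eta_1+\mathcal L\tilde y=\mathcal U\kappa^++\mathcal P_{22}(A\mathcal P_{11}\eta_1+B_uu),\qquad \mathcal M\eta_1+\mathcal N\tilde y=u.$$

Insert this in (15) and use (14) to obtain

$$\mathcal F\zeta=(\xi^+,\ \mathcal P_{22}\xi^++\mathcal U\kappa^+)=\mathcal Y^\top\hat P\hat\chi^+,\qquad \mathcal H_s\zeta=\hat s_1,\qquad \mathcal H_z\zeta=z.$$

The first block of $\mathcal P\eta$ is $\xi$. It follows that

$$\mathcal P[\eta]=\hat P[\hat\chi],\qquad \mathcal P^{-1}[\mathcal F\zeta]=\hat P[\hat\chi^+],\qquad \mathcal E\eta=\hat\psi,\qquad \mathcal E_+\zeta=\hat\psi^+.$$

In each of (17a)–(17d), eliminate all diagonal blocks but the first by a Schur complement. Write $\pi\triangleq|L_2(\mathcal E-\mathcal E^\circ)\eta|^2$ and $\pi_+\triangleq|L_2(\mathcal E_+-\mathcal E_+^\circ)\zeta|^2$. By the identities above and (16):

- (17b) and (17c) become the hatted (4b) and (4c);
- (17a) becomes the hatted (4a) with $\pi$ subtracted from its left side;
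- (17d) becomes the hatted (4d) with $(1-\sigma)\pi+\sigma\pi_+$ added to its left side.

Thus the synthesis LMIs imply the hatted inequalities, and the two are equivalent when $\mathbf v=\mathbf v^\circ$.

*Step 3: Proof of (i).* By Theorem 3(ii), $\hat P_\varepsilon$ solves the hatted inequalities. They are strict, so every nearby symmetric matrix solves them too. Adding $\delta I$ to both off-diagonal blocks makes these blocks invertible for all but finitely many $\delta$, so a suitable $\hat P$ exists. Step 1 gives $\hat P\succ0$.

The relations (18) follow from $\hat P\hat P^{-1}=\hat P^{-1}\hat P=I$. Since $\mathcal U$ is invertible, the second relation shows that $\mathcal Y$, and hence $\mathcal V$, is invertible. Step 2 now applies with $\mathbf v^\circ=\mathbf v$.

*Step 4: Proof of (ii).* Each of (17b) and (17c) forces $\mathcal P\succ0$. Thus $\mathcal P_{22}-\mathcal P_{11}^{-1}\succ0$, and $I-\mathcal P_{22}\mathcal P_{11}$ is invertible. So are $\mathcal U$ and $\mathcal V$. Now (18) determines $\hat P=\mathcal Y^{-\top}\mathcal P\mathcal Y^{-1}\succ0$, and (19) determines $K$. By Step 2 this pair solves the hatted inequalities. Theorem 3(i) gives the analysis inequalities, and Step 1 shows that $K$ is nominally stabilizing. ∎

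## 5 Consequences for the design algorithm

The algorithm of [1] minimizes $\gamma$ alternately over $(M,X,P)$ and over $\mathbf v$. Suppose that the first analysis step is feasible, that the first controller is nominally stabilizing, and that every multiplier encountered satisfies Assumption 1. By Theorem 4, each step hands the next one a feasible point with the same $\gamma$, and all later controllers are nominally stabilizing. The bounds are therefore non-increasing, provided that no step returns a point worse than its warm start.

**Remark 1 (Matching the orders).** The order condition in Theorem 4(i) can be met by padding, as proposed in [1]. If $K$ has fewer than $n$ states, append decoupled states with zero successor and extend $P$ by an identity block. If it has more, append such states to $\hat\psi_1$ and extend $V$ and $Z$ by zeros. This destroys controllability of the filter, but controllability was used only to prove Theorem 2, whose conclusions persist.

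**Remark 2 (Size of the filter).** The scalar all-pass in (8) is chosen for a short proof, and it may give more filter states than the Riccati construction of [1]. The theorems of [1] assert no bound on this number, and Theorems 2–4 hold for either construction.

## 6 Examples

The statement of [1, Theorem 7(i)] mentions neither the invertible block nor nominal stability. Its proof inverts $\mathcal Y$, and it obtains nominal stability by applying the analysis theorems to the loop without uncertainty. The following examples show that both provisos are needed.

In both, $\rho=1$, $M=\operatorname{diag}(1,-1)$, the plant signals are scalar, and the controller has order $n$ and zero matrices.

**Example 1 (The unperturbed warm start).** The upper right block $\mathcal U$ of (12) has rank at most $\dim\psi+\dim x$. Whenever $\dim\hat\psi>\dim\psi$, the matrix $I-\mathcal P_{22}\mathcal P_{11}=\mathcal U\mathcal V^\top$ is therefore singular. Then $\mathcal P$ is singular, and the unperturbed warm start violates (17b) and (17c).

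For an instance, let all plant matrices vanish, and take

$$\psi^+=q+\tfrac12p,\qquad s=(\psi,p),\qquad X=0.$$

Both functions in (6) equal $1$, and the zero operator satisfies the IQC. The matrix $P=2I$ solves the $\mathcal H_\infty$ family, because the form in (4b) is $\psi^2-2|\chi|^2-\frac12p^2-\gamma w^2$. Both columns of $\Psi$ are nonconstant, so every triangular factorization has $\dim\hat\psi\ge2>\dim\psi$.

**Example 2 (Nominal stability).** Let $x^+=2x-2p$ and $q=x$, with all other plant matrices zero. Take

$$\psi^+=2p-2q,\qquad s=(q+\psi,\ p),\qquad X=-1.$$

On the unit circle the functions in (6) equal $|\lambda-2|^2$ and $1$. The uncertainty $p=q$ satisfies the IQC, since it keeps $\psi$ and $r$ at zero. For $P[\chi]=2(x+\psi)^2-\frac12x^2+|\kappa|^2$, the forms in (4a) and (4b) are

$$\tfrac32x^2+4x\psi+3\psi^2+|\kappa|^2\succ0,$$

$$-(x+\psi)^2-\big(\tfrac32x^2-4xp+3p^2\big)-|\kappa|^2-\gamma w^2\prec0.$$

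The $\mathcal H_\infty$ analysis inequalities thus hold. However, $A_{\rm cl}$ has the eigenvalue $2$ for every controller. By Theorem 4(ii), the synthesis LMIs have no solution.

## 7 Conclusion

Once the terminal cost is part of the supply rate, the synthesis theorem of [1] follows from the explicit factor (8) and the three identities (10), (13) and (16). For multipliers satisfying Assumption 1, the passage from synthesis to analysis holds as originally stated. The reverse passage holds for nominally stabilizing controllers after an arbitrarily small perturbation of the warm start, and it can fail without either proviso.

## References

[1] L. Schwenkel, J. Köhler, M. A. Müller, C. W. Scherer, and F. Allgöwer, Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time, arXiv:2503.22429 (2025).

[2] A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control* 42 (1997), 819–830.

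[3] C. W. Scherer and J. Veenman, Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions, *Systems Control Lett.* 121 (2018), 7–15.

[4] K.-C. Goh, Structure and factorization of quadratic constraints for robustness analysis, *Proc. 35th IEEE Conf. Decision and Control* (1996), 4649–4654.

[5] J. Carrasco and P. Seiler, Conditions for the equivalence between IQC and graph separation stability results, *Internat. J. Control* 92 (2019); arXiv:1704.04816.

[6] J. C. Willems, Dissipative dynamical systems, Parts I and II, *Arch. Rational Mech. Anal.* 45 (1972), 321–393.

[7] P. Seiler, Stability analysis with dissipation inequalities and integral quadratic constraints, *IEEE Trans. Automat. Control* 60 (2015), 1704–1709.

[8] J. Veenman and C. W. Scherer, IQC-synthesis with general dynamic multipliers, *Internat. J. Robust Nonlinear Control* 24 (2014), 3027–3056.

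[9] S. Wang, H. Pfifer, and P. Seiler, Robust synthesis for linear parameter varying systems using integral quadratic constraints, *Automatica* 68 (2016), 111–118.

[10] T. Holicki and C. W. Scherer, IQC based analysis and estimator design for discrete-time systems affected by impulsive uncertainties, arXiv:2212.08837 (2022).

[11] C. Scherer, P. Gahinet, and M. Chilali, Multiobjective output-feedback control via LMI optimization, *IEEE Trans. Automat. Control* 42 (1997), 896–911.

[12] I. Masubuchi, A. Ohara, and N. Suda, LMI-based controller synthesis: A unified formulation and solution, *Internat. J. Robust Nonlinear Control* 8 (1998), 669–686.

[13] B. Hu and P. Seiler, Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints, *IEEE Trans. Automat. Control* 61 (2016), 3631–3637.

[14] D. C. Youla, On the factorization of rational matrices, *IRE Trans. Inform. Theory* 7 (1961), 172–189.

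[15] G. Baggio and A. Ferrante, On the factorization of rational discrete-time spectral densities, *IEEE Trans. Automat. Control* 61 (2016); arXiv:1410.0765.

## Appendix: Two classical lemmas

**Lemma A1 (Spectral factorization).** *Let $\Phi=\Phi^*$ be a square real-rational matrix that has no poles on the unit circle and is positive definite there. Then $\Phi=F^*F$ for some square $F$ with $F,F^{-1}\in\mathcal{RH}_\infty$.*

This is the positive definite case of Youla's theorem [14] in discrete time. See [15, Theorem 2, items 1 and 6].

**Lemma A2 (Finsler).** *Let $f\le0$ and $g$ be quadratic forms on a finite-dimensional space. Suppose that $g(v)<0$ whenever $v\ne0$ and $f(v)=0$. Then $f+\varepsilon g\prec0$ for all small $\varepsilon>0$.*

*Proof.* Where $g<0$, every $\varepsilon>0$ works. The unit vectors with $g\ge0$ form a compact set on which $f<0$, so every small $\varepsilon$ works there. ∎
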